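# Random Recurrent Networks and the Limits of Certifying Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an efficient algorithm can certify that a random tanh network forgets its initial state, i.e. has the echo state property. Such networks are usually scaled to a spectral radius just below one, where known tests fail. We identify the numerical radius as the limit of efficient certification. Below numerical radius one, a classical criterion succeeds. Above it, we show that any successful certifier would detect a sparse negative spike in a Wishart model, in a regime conjectured to be intractable. We also prove, unconditionally, that Gaussian networks with any nonnegative correlation between reciprocal weights are exponentially stable up to spectral radius one, simultaneously for all bounded inputs and all initial states. For independent weights, networks with spectral radius between $1/\sqrt2$ and $1$ are therefore stable but, under the conjecture, cannot be efficiently certified.

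## 1 INTRODUCTION

A recurrent network has the echo state property (Jaeger, 2001) if its state is asymptotically determined by its inputs alone. For a tanh network with weight matrix $W$, it is sufficient that $\|W\|<1$, and necessary that the spectral radius be at most one. In reservoir computing, $W$ is drawn at random and scaled to a spectral radius such as $0.9$. For independent weights its norm is then about $1.8$.

Sharper tests have long been sought, but they still fall short of the networks used in practice. We ask whether this is unavoidable: is there an efficient test that never accepts an unstable network, yet accepts a typical stable random one?

**Summary of contributions**: We answer this question for Gaussian weights with reciprocal correlation $\eta\in[0,1)$, subject to an established average-case conjecture. Firstly, we record that the circle criterion certifies stability whenever the numerical radius is below one. Secondly, and this is the main result, we show that no polynomial-time certifier passes this threshold unless a conjecturally hard spiked Wishart problem is easy. The reduction itself is unconditional and applies to general orthogonally invariant ensembles. Thirdly, we prove that the true threshold is spectral radius one for every such $\eta$. The two thresholds are thus separated by a range of networks that are stable but hard to certify.

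**Background and related work in stability**: Checkable conditions based on diagonal scaling or matrix inequalities were given by Barabanov and Prokhorov (2002), Buehner and Young (2006), and Yildiz et al. (2012). The last of these also gives unstable networks with spectral radius below one. Winston and Kolter (2020) use monotonicity to guarantee unique equilibria. Recent work still describes the spectral radius as a heuristic and relies on the norm for guarantees (Gao et al., 2023; Abbajee et al., 2026). Stability of saturated linear systems is undecidable in the worst case (Blondel et al., 2001), which says nothing about random instances. We know of no earlier lower bound for certifying the stability of random networks.

Jaeger (2002) conjectured, for independent uniform weights, that spectral radius below one suffices with high probability. Mean-field theory predicts the same threshold (Sompolinsky et al., 1988), also with reciprocal correlation (Martí et al., 2018). The analyses of Zhang et al. (2012), Wainrib and Galtier (2016), and Dong et al. (2020, 2022) concern states chosen independently of $W$, local stability, or the infinite-width limit. They do not exclude an attractor that depends on $W$ and has a very small basin.

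Our reduction uses the spectral planting method of Bandeira et al. (2020), who bound what can be certified about quadratic forms. The new step is to show that a sparse vector planted in a negative subspace of the resolvent forces an exact nonlinear equilibrium. Ideas borrowed for the stability proof are credited in Section 4.3.

## 2 DISCRETE-TIME RECURRENT NETWORKS

Let $\varphi=\tanh$ act coordinatewise, and consider
$$x_{t+1}=\varphi(Wx_t+Uu_t),\qquad x_0\in[-1,1]^n,\quad u_t\in[-1,1]^k. \tag{2.1}$$
The network has the *echo state property* if $\sup\|x_t-x_t'\|\to0$ as $t\to\infty$. The supremum is over all input sequences and all pairs of initial states. A nonzero solution of $x=\varphi(Wx)$ rules out this property, since $0$ is also an equilibrium for the zero input.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $H=(W+W^\top)/2$. The *numerical radius* is
$$w(W)=\max\{|v^*Wv|:v\in\mathbb C^n,\ \|v\|=1\}.$$

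### 2.1 Random Weights with Reciprocal Correlation

Let $A,G$ be independent $n\times n$ matrices with i.i.d. $N(0,1/n)$ entries, and let $S=(G+G^\top)/\sqrt2$. For $g>0$ and $\eta\in[0,1)$, set
$$W=sS+aA,\qquad s=g\sqrt\eta,\quad a=g\sqrt{1-\eta}. \tag{2.2}$$
This is the elliptic ensemble of Sommers et al. (1988). Off-diagonal entries have variance $g^2/n$, and $W_{ij},W_{ji}$ have correlation $\eta$. The law is invariant under $W\mapsto OWO^\top$ for orthogonal $O$.

The matrix $U$ is independent of $W$ and has i.i.d. centred Gaussian entries of fixed variance. The dimension $k$ is fixed. We abbreviate "with probability tending to one as $n\to\infty$" by w.h.p. Define
$$r=g(1+\eta),\qquad w_*=g\sqrt{2(1+\eta)}>r .$$

### 2.2 Spectral Facts

Besides Gaussian concentration for Lipschitz functions, we use the following results.

**(F1)** The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. Also, for fixed $t>0$, $\|S\|\le2+t$ except with probability exponentially small in $n$ (Davidson and Szarek, 2001).

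**(F2)** The eigenvalues of (2.2) asymptotically fill the ellipse with semi-axes $g(1\pm\eta)$ (Nguyen and O'Rourke, 2015). For each $\rho>r$ there is a constant $C$ with $\sup_{|z|\ge\rho}\|(z-W)^{-1}\|\le C$ w.h.p. (O'Rourke and Renfrew, 2014). In particular, the spectral radius tends to $r$.

**(F3)** Consider a Hermitian Wigner matrix with real or complex centred Gaussian entries and off-diagonal variance $v^2/n$. Its spectral distribution tends to the semicircle law on $[-2v,2v]$, and its largest eigenvalue tends to $2v$ (Bai and Silverstein, 2010).

## 3 CERTIFIERS AND PLANTED SPARSE VECTORS

A *certifier* is an algorithm that receives $(W,U)$ and accepts only if (2.1) has the echo state property. This must hold on every instance. The certifier *succeeds* on an ensemble if it accepts w.h.p. Algorithms may use real arithmetic, Gaussian sampling and eigendecompositions.

Fix $p,\beta,\delta\in(0,1)$ and let $d=\lfloor\delta n\rfloor$. We observe a matrix $Y\in\mathbb R^{n\times(n-d)}$ drawn from one of two laws.

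- Under the *null law*, the columns are i.i.d. $N(0,I)$.
- Under the *planted law*, we first draw $z\in\{0,\pm1\}^n$ with i.i.d. entries, each sign having probability $p/2$. The columns are then i.i.d. $N(0,I-\beta zz^\top/(pn))$. In the exponentially rare case that this matrix is not positive definite, we use $I$.

**Assumption 1.** For all $p,\beta,\delta\in(0,1)$, no polynomial-time algorithm distinguishes these laws with both error probabilities tending to zero.

This is the negatively spiked Wishart model with an i.i.d. bounded prior. It lies below the spectral detection threshold, since $\beta^2(1-\delta)<1$. Bandeira et al. (2020) prove that the low-degree likelihood ratio in this regime stays bounded up to degree $o(n/\log n)$, and they predict hardness on that basis. We use Assumption 1 only where it is named.

## 4 CERTIFICATION AND STABILITY THEOREMS

### 4.1 A General Certificate

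The first statement below is a form of the circle criterion (Tsypkin, 1964). For complex independent entries, the limit of $w(W)$ is due to Collins et al. (2014).

**Theorem 1.** *If $w(W)<1$, then (2.1) has the echo state property for every $U$. For the ensemble (2.2), $w(W)\to w_*$ in probability, and a polynomial-time certifier succeeds if $w_*<1$.*

*Proof.* The difference of two trajectories satisfies $v_{t+1}=D_tWv_t$, with $D_t$ diagonal and $0\preceq D_t\preceq I$. Hence $\|v_{t+1}\|^2\le v_{t+1}^\top Wv_t$. Take $\lambda\in(w(W),1)$ and put $y_t=\lambda^{-t}v_t$ and $\hat y(\theta)=\sum_{t=0}^Ty_te^{it\theta}$. Then
$$\lambda\sum_{t=1}^T\|y_t\|^2\le\sum_{t=0}^{T-1}y_{t+1}^\top Wy_t=\frac1{2\pi}\int_0^{2\pi}e^{i\theta}\,\hat y^*W\hat y\,d\theta\le w(W)\sum_{t=0}^T\|y_t\|^2 .$$
Thus $\|v_T\|^2\le\lambda^{2T}\|v_0\|^2/(\lambda-w(W))$.

Next, $w(W)=\max_\theta\lambda_{\max}(H_\theta)$, where $H_\theta=(e^{i\theta}W+e^{-i\theta}W^\top)/2$. This eigenvalue is $\|W\|$-Lipschitz in $\theta$. By (F3) it tends to $g\sqrt{2(1+\eta\cos2\theta)}$ for each $\theta$, so $w(W)\to w_*$. The certifier maximises over $n$ equally spaced angles, adds $\pi\|W\|/n$, and accepts if the result is below one. ∎

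### 4.2 Hidden Equilibria and the Limit of Efficient Certification

The main result does not require Gaussian weights.

**Assumption 2.** The law of $W$ is invariant under orthogonal conjugation and can be sampled in polynomial time. There are constants $M\ge1$, $\kappa>0$ and $\delta\in(0,1)$ such that w.h.p.:

- the spectral radius of $W$ is below one;
- $\|I-W\|\le M$ and $\|(I-W)^{-1}\|\le M$;
- $H$ has at least $\lfloor\delta n\rfloor$ eigenvalues above $1+\kappa$.

By (F1)–(F3), the ensemble (2.2) satisfies this assumption whenever $r<1<w_*$.

**Theorem 2.** *Let Assumption 2 hold. There are constants $p,\beta\in(0,1)$ and $c>0$, and a randomised polynomial-time map $Y\mapsto W$, with two properties.*

1. *Under the null law, $W$ has exactly the law of the ensemble.*
2. *Under the planted law, w.h.p. $x=\varphi(Wx)$ has a solution with $\|x\|\ge c\sqrt n$.*

*Consequently, under Assumption 1, no polynomial-time certifier succeeds on the ensemble.*

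*Proof.* **Step 1: the map.** Draw $W_0$ from the ensemble, independently of $Y$. Let $V_0$ be the span of the top $d$ eigenvectors of its symmetric part, and put $V=(I-W_0)V_0$. If $I-W_0$ is singular, put $V=V_0$. Let $V'$ be the orthogonal complement of the columns of $Y$. Draw $O$ uniformly among orthogonal matrices with $OV=V'$, and output
$$W=OW_0O^\top .$$
Under the null law, $V'$ is uniform and independent of $W_0$. So $O$ is Haar distributed and independent of $W_0$, which proves property 1.

From now on we work under the planted law, on the event in Assumption 2. Write $R=(I-W)^{-1}$ and $N=\|z\|^2$, and let $P$ project onto $z^\perp$. Note that $N/(pn)\to1$ in probability.

**Step 2: the planted vector is a negative direction of $R$.** Each $v\in V'$ equals $(I-W)v_0$ for some $v_0\in OV_0$. Therefore
$$v^\top Rv=v_0^\top(I-H)v_0\le-\kappa\|v\|^2/M^2 .$$
Let $z_\perp$ be the component of $z$ orthogonal to $V'$. Given $z$, the matrix $PY$ is standard Gaussian on $z^\perp$. By (F1), the least singular value of $Y$ is at least $\delta\sqrt n/3$ w.h.p.

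The entries of $Y^\top z$ are independent with variance $N(1-\beta+o(1))$. Thus w.h.p. $\|Y^\top z\|^2\le2(1-\beta)nN$. Since $Y^\top z=Y^\top z_\perp$, it follows that
$$\|z_\perp\|^2\le18(1-\beta)N/\delta^2 .$$
As $\|R\|\le M$, we can fix $\beta$ close to one, depending only on $M,\kappa,\delta$, so that w.h.p.
$$z^\top Rz\le-\kappa_1N,\qquad\kappa_1=\kappa/(2M^2). \tag{4.1}$$

**Step 3: other sparse directions are generic.** Let $\tau=\operatorname{tr}(PRP)/(n-1)$ and $R_0=R-\tau I$. Each eigenvalue $\lambda$ of $W$ has $|\lambda|<1$, so $\operatorname{Re}(1-\lambda)^{-1}>1/2$. Together with (4.1), this gives $1/2\le\tau\le M$ and $\|R_0\|\le2M$. Define
$$\omega=\sup\{|v'^\top PR_0v|:\ v,v'\text{ unit vectors with at most }N\text{ nonzero entries}\}.$$

Given $z$, the law of $Y$ is invariant under rotations fixing $z$. Hence the law of $W$ is invariant under conjugation by them. We may therefore conjugate $W$ by an independent uniform rotation $O'$ of $z^\perp$. This leaves $\tau$ and (4.1) unchanged.

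For fixed $v,v'$, the quantity $v'^\top PO'R_0O'^\top v$ has mean zero, because $\operatorname{tr}(PR_0P)=0$. It is $4M$-Lipschitz in $O'$. By concentration on the rotation group (Meckes, 2019, Chapter 5), its absolute value exceeds $t$ with probability at most $2e^{-c'nt^2/M^2}$, where $c'$ is absolute. Take a $1/4$-net of size at most $9^N$ on each of the $\binom nN$ supports. A union bound over pairs of net points gives, w.h.p.,
$$\omega\le CM\sqrt{p\log(e/p)}, \tag{4.2}$$
with $C$ absolute.

**Step 4: a change of variable.** Let $f:\mathbb R\to(-1,1)$ be the inverse of the increasing map $x\mapsto\operatorname{artanh}x-x$. Let $\Psi$ be the inverse of $\psi\mapsto f(\psi)+\tau\psi$. Then $\Psi$ is odd, increasing and $2$-Lipschitz, and
$$|\Psi(v)|\le4v^2,\qquad\Psi(v)\ge(v-1)/\tau . \tag{4.3}$$
For $|v|\le1/2$, the first bound follows from $|\Psi(v)|\le|\operatorname{artanh}v-v|\le v^2$. For $|v|>1/2$ it follows from the Lipschitz bound. The second bound follows from $f<1$.

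Suppose that $\psi\in\mathbb R^n$ solves
$$\psi=\Psi(-R_0\psi). \tag{4.4}$$
Then $x=f(\psi)$ satisfies $x=-R\psi$. So $(I-W)x=-\psi=x-\operatorname{artanh}x$, which says $x=\varphi(Wx)$. Moreover $\|x\|\ge\|\psi\|/M$. It suffices to find a large solution of (4.4).

**Step 5: an exact solution.** Set
$$t_1=\frac1{128M^2},\qquad t_2=\frac3{\kappa_1},\qquad\varepsilon=\frac{t_1}2,\qquad B=2M(t_2+1).$$
None of these constants depends on $p$. Also $t_1<t_2$, since $\kappa_1\le M$ by (4.1). Let
$$\mathcal E=\{e\in\mathbb R^n:\ \|e\|\le\varepsilon\sqrt N,\ \|e\|_1\le8B^2N\}.$$
For $(t,e)\in[t_1,t_2]\times\mathcal E$, put $\psi=tz+e$, so that $\|R_0\psi\|\le B\sqrt N$. Decompose
$$-R_0\psi=\ell z+b,\qquad\ell=-z^\top R_0\psi/N,\quad b=-PR_0\psi .$$
Since $z$ has entries in $\{0,\pm1\}$, we have $\Psi(\ell z)=\Psi(\ell)z$. Define $e'=\Psi(\ell z+b)-\Psi(\ell)z$.

We claim that $e'\in\mathcal E$ if $p$ is small. By (4.3),
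$$\|e'\|_1\le4\|R_0\psi\|^2+4\ell^2N\le8B^2N .$$
Each $e_i'$ is $b_i$ times a number in $[0,2]$. Hence $\|e'\|\le2B\sqrt N$ and $\|e'\|^2\le2e'^\top b$.

Any vector $v$ is a sum of $N$-sparse vectors whose norms total at most $\|v\|+\|v\|_1/\sqrt N$. To see this, sort its entries by size and cut them into blocks of length $N$ (as in Plan and Vershynin, 2013). For both $e'$ and $\psi$, this total is at most $18B^2\sqrt N$. Therefore
$$\|e'\|^2\le2|e'^\top PR_0\psi|\le2(18B^2)^2\,\omega N .$$
By (4.2), we can fix $p$ so that the right side is at most $\varepsilon^2N$ w.h.p. This proves the claim.

Now consider the two endpoints. At $t=t_1$ we have $|\ell|\le4Mt_1$, so $\Psi(\ell)\le64M^2t_1^2<t_1$. At $t=t_2$, (4.1) gives $\ell\ge(\tau+\kappa_1)t_2-2M\varepsilon\ge\tau t_2+2$, so $\Psi(\ell)>t_2$.

Let $\operatorname{clip}$ denote projection onto $[t_1,t_2]$. The continuous map
$$(t,e)\mapsto\big(\operatorname{clip}(2t-\Psi(\ell)),\ e'\big)$$
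sends the compact convex set $[t_1,t_2]\times\mathcal E$ into itself. By Brouwer's theorem it has a fixed point. The endpoint inequalities force $t_1<t<t_2$, so $\Psi(\ell)=t$ and $e'=e$. Thus $\psi=tz+e$ solves (4.4), and $\|\psi\|\ge t_1\sqrt N/2$. This proves property 2.

Finally, run a successful certifier on $W$ with an independent $U$. It accepts w.h.p. under the null law, and it must decline w.h.p. under the planted law. If it runs in polynomial time, this contradicts Assumption 1. ∎

### 4.3 Stability up to the Spectral Radius

Theorem 2 would say little if typical networks with $r<1<w_*$ were unstable. We now show that they are stable.

**Theorem 3.** *Let $W$ follow (2.2), and suppose $r<\lambda<1$. There is a constant $C$, independent of $n$, such that w.h.p.*
$$\|x_t-x_t'\|\le C\lambda^t\|x_0-x_0'\|$$
*for all $t$, all input sequences and all initial states. If $r>1$, then w.h.p. the echo state property fails.*

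The last statement follows from (F2) and the necessary condition of Jaeger (2001). For the first, the difficulty is that the initial state may depend on $W$. We surround each trajectory by a large set of noisy copies, and use them to show that every trajectory nearly returns to an earlier state. Such a return lets us cancel the cost of a union bound over initial states.

The conditioning in Lemma 1 follows Bolthausen (2014). Lemma 3 uses the principle that contraction on average stops one-step errors from accumulating, as in time-uniform bounds for approximate filters (Del Moral and Guionnet, 2001; Bishop and Bonilla, 2023). Gaussian smoothing was used to count approximate solutions by Backhausz and Szegedy (2019). The cancellation in Lemma 6 is a form of the bits-back argument (Hinton and van Camp, 1993).

Fix $\rho\in(r,\lambda)$. In this subsection, $|v|=\|v\|/\sqrt n$ and $\langle v,v'\rangle=v^\top v'/n$ for vectors in $\mathbb R^n$. Constants never depend on $n$. Since $g<1$ and $2s\le r$, (F1) shows that, except with exponentially small probability,
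$$\|W\|\le3,\qquad\|A\|\le3,\qquad\|sS\|\le\rho,\qquad\|U\|\le C\sqrt n . \tag{4.5}$$
All pathwise estimates below are made on this event.

A *procedure* queries a random matrix with $m$ vectors in turn and receives the products. Each query is a measurable function of the earlier answers and of side information independent of that matrix. We orthonormalise the queries as they are made, padding when necessary. This gives $Q=[q_1,\dots,q_m]$, whose span contains every query. Let $\Delta(X)$ be the Frobenius distance from a matrix $X$ to the set of matrices of norm at most $r$. Equivalently, $\Delta(X)^2$ is the sum of the squared excesses of its singular values over $r$.

**Lemma 1.**

*(a) If a procedure queries $A$, then $AQ$ has i.i.d. $N(0,1/n)$ entries and is independent of the side information.*

*(b) If it queries $W$, then $\mathbf P(\Delta(WQ)>b)\le e^{-c_0b^2n}$ for $n\ge n_0(m,b)$. Here $c_0>0$ is absolute.*

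*(c) In case (b), let $\widetilde W$ be an independent copy of $W$. There is a matrix $W'$ with the law of $W$, independent of the answers and side information, such that the columns of $Q$ and $(W-\widetilde W)Q$ span a space containing the range of $W-W'$.*

*Proof.* Given the past, the queries are fixed vectors and the answers are linear measurements of a Gaussian matrix. We may therefore compute in an orthonormal basis beginning with $q_1,\dots,q_j$, in which the first $j-1$ columns have been revealed. This gives (a).

For $W$, the entries of column $j$ are conditionally independent Gaussians. Those below the diagonal are $N(0,g^2/n)$. The diagonal entry is centred, and entry $i<j$ has mean $\eta\,q_j^\top Wq_i$. All variances are deterministic and at most $2/n$.

Define $\gamma_j$ by replacing the components of $Wq_j/g$ along $q_1,\dots,q_j$ with fresh $N(0,1/n)$ variables. Then $\Gamma=[\gamma_1,\dots,\gamma_m]$ has i.i.d. $N(0,1/n)$ entries. Let $\Lambda$ be the strictly lower triangular part of $Q^\top WQ$. We have
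$$Q^\top WQ=\Lambda+\eta\Lambda^\top+E_1,\qquad gQ^\top\Gamma=\Lambda+E_2,$$
where each $E_i$ is upper triangular with independent centred Gaussian entries of variance at most $2/n$. The matrices $WQ$ and $g\Gamma$ have the same projection onto the orthogonal complement of the span of $Q$. Hence
$$WQ=g(\Gamma+\eta Q\Gamma^\top Q)+Q(E_1-E_2-\eta E_2^\top).$$
Let $\Gamma_0$ be $\Gamma$ with its singular values truncated at one. Substituting $\Gamma_0$ in the first term gives a matrix of norm at most $r$. So
$$\Delta(WQ)\le\|\Gamma-\Gamma_0\|_F+\|E_1\|_F+2\|E_2\|_F .$$
For fixed $m$, each norm on the right has mean tending to zero. Each is a $\sqrt{2/n}$-Lipschitz function of standard Gaussians. This proves (b).

For (c), the conditional mean of $W$ is $\mathcal L(W)$, where $\mathcal L(X)=XQQ^\top+\eta QQ^\top X^\top(I-QQ^\top)$. Put $W'=W-\mathcal L(W)+\mathcal L(\widetilde W)$. Given the answers and side information, $W'$ has the unconditional law of $W$. The statement about the range follows from the formula for $\mathcal L$. ∎

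A *gate* is a diagonal matrix with entries in $[0,1]$. For a matrix $X$, write $|X|_4=(n^{-1}\operatorname{tr}(XX^\top)^2)^{1/4}$.

**Lemma 2.** *There is $C_0\ge1$ such that the following holds for every fixed $L$, with $\Pi=D_LW\cdots D_1W$.*

*(a) For large $n$, uniformly over deterministic gates, $\mathbf P(\|\Pi\|>C_0\rho^L)\le e^{-c_Ln}$, where $c_L>0$.*

*(b) W.h.p., $|\Pi|_4\le C_0\rho^L$ simultaneously for all gates.*

*Proof.* By (F2) and Cauchy's formula, $\|W^L\|\le h:=C\rho^L$ w.h.p., with $C$ independent of $L$. Let $\overline W$ be the Frobenius projection of $W$ onto $\{\|\cdot\|\le3\}$. Then $\overline W=W$ except with exponentially small probability, and $\Pi(\overline W)$ is $L3^{L-1}$-Lipschitz in $W$ for the Frobenius norm.

Concentration about the median gives $\mathbf P(\|W^L\|>2h)\le e^{-cn}$. Take $q=\lceil\log n\rceil$. Since $\mathbf E\|W\|^j\le C^j$ for $j\le n$, Cauchy–Schwarz gives $\mathbf E\|W^L\|^{2q}\le2(2h)^{2q}$ for large $n$.

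The entries of $W$ have nonnegative covariances, so all their mixed moments are nonnegative. Expanding the trace,
$$\mathbf E\|\Pi\|^{2q}\le\mathbf E\operatorname{tr}(\Pi\Pi^\top)^q\le\mathbf E\operatorname{tr}\big(W^L(W^L)^\top\big)^q\le2n(2h)^{2q}.$$
By Markov's inequality, the median of $\|\Pi(\overline W)\|$ is at most $4h$ for large $n$. Concentration proves (a).

For (b), note that $|X|_4\le\min(\|X\|,n^{-1/4}\|X\|_F)$. Thus $|\Pi(\overline W)|_4\le5h$ except with probability $e^{-cn^{3/2}}$. The $L$-tuples of gates have an operator-norm net of any fixed mesh and size $e^{O(n)}$. A union bound gives $6h$ for all gates. ∎

Fix a horizon $T$, an input sequence and $\sigma\in(0,1]$, and put $\sigma_t=\sigma\lambda^t$. For $y\in\mathbb R^n$ and $\xi=(\xi_1,\dots,\xi_T)$, define the *noisy run*
$$\hat x_0=y,\qquad\hat x_{t+1}=\varphi(W\hat x_t+Uu_t)+\sigma_{t+1}\xi_{t+1}.$$
Let $\mu$ be the product of Lebesgue measure in $y$ and standard Gaussian measure in $\xi$. Set $\mathcal V(\sigma)=(2\pi e\sigma^2)^{n/2}$. A ball of $|\cdot|$-radius $\sigma$ has volume at most $\mathcal V(\sigma)$.

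**Lemma 3.** *There is $C_1$, independent of $T$, $\sigma$ and the input, with the following property. Call $(y,\xi)$ a shadow of a trajectory $(x_t)$ if*
$$|y-x_0|\le\sigma(1+\sigma),\qquad|\hat x_t-x_t|\le C_1\sigma\lambda^{t/2}\quad(t\le T).$$
*Then w.h.p. the shadows of every trajectory have $\mu$-measure at least $\mathcal V(\sigma)e^{-C_1\sigma n}$.*

*Proof.* Fix $W$ satisfying Lemma 2(b) for all lengths up to $T+1$. Fix any trajectory, and let $D_t=\operatorname{diag}\varphi'(Wx_t+Uu_t)$. For independent standard Gaussian vectors $Z_t$, define
$$e_0=\sigma Z_0,\qquad e_{t+1}=D_tWe_t+\sigma_{t+1}Z_{t+1}.$$
The vector $We_t$ is centred Gaussian, and its covariance $\Sigma_t$ satisfies
$$n^{-1/2}\|\Sigma_t\|_F\le\sum_{j\le t}\sigma_j^2C_0^2\rho^{2(t-j)}\le C\sigma_t^2 .$$
In particular, $\mathbf E|e_t|^2\le C\sigma_t^2$. Define the scaled remainder
$$d_t=\sigma_{t+1}^{-1}\big[\varphi(W(x_t+e_t)+Uu_t)-x_{t+1}-D_tWe_t\big].$$
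As $|\varphi''|\le1$, Gaussian fourth moments give $\mathbf E|d_t|^2\le\sigma_{t+1}^{-2}n^{-1}\sum_i(\Sigma_t)_{ii}^2\le C\sigma_t^2$.

Put $y=x_0+\sigma Z_0$ and $\xi_{t+1}=Z_{t+1}-d_t$. The resulting noisy run is exactly $x_t+e_t$. The map $Z\mapsto(y,\xi)$ is a triangular bijection with Jacobian $\sigma^n$. So the image of an event $\mathcal Z$ has $\mu$-measure
$$(2\pi\sigma^2)^{n/2}\,\mathbf E\Big[\mathbf 1_{\mathcal Z}\exp\Big\{n\Big(\tfrac12|Z_0|^2+\sum_t\langle Z_{t+1},d_t\rangle-\tfrac12\sum_t|d_t|^2\Big)\Big\}\Big].$$
Both $\sum_t|d_t|^2$ and $\sum_t\lambda^{-t}|e_t|^2$ have mean at most $C\sigma^2$, uniformly in $T$. The martingale $\sum_t\langle Z_{t+1},d_t\rangle$ has variance at most $C/n$.

Let $\mathcal Z$ be the event that the first two sums are at most $8C\sigma^2$, the martingale is at least $-\sigma$, and $|Z_0|^2$ is within $\sigma$ of one. For large $n$, uniformly over trajectories, $\mathbf P(\mathcal Z)\ge1/2$. For a suitable $C_1$, its image consists of shadows and has the stated measure. ∎

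**Lemma 4.** *For all $\delta>0$ and $L_0$ there is $T$ with the following property. For each input, w.h.p. every trajectory has times $t<t'\le T$ with $t'-t\ge L_0$ and $|x_t-x_{t'}|\le\delta$.*

*Proof.* Take $\sigma=1$, so that every shadow has $|y|\le3$. For fixed $(y,\xi)$, the noisy run is a procedure with $T$ queries to $W$. Lemma 1(b) and Fubini's theorem give
$$\mathbf E\,\mu\{(y,\xi):|y|\le3,\ \Delta(WQ)>b\}\le3^n\mathcal V(1)e^{-c_0b^2n}.$$
Choose $b$ with $c_0b^2>C_1+\log3$. It does not depend on $T$. By Markov's inequality and Lemma 3, w.h.p. every trajectory has a shadow with $\Delta(WQ)\le b$.

For this shadow, at most $J=b^2/(\rho-r)^2$ singular values of $WQ$ exceed $\rho$. Let $P$ project onto the corresponding left singular vectors, and set $f_t=PW\hat x_t+Uu_t$. Since $\|(I-P)WQ\|\le\rho$, for $t,t'<T$ we have
$$|x_{t+1}-x_{t'+1}|\le\rho|x_t-x_{t'}|+|f_t-f_{t'}|+4C_1(\lambda^{t/2}+\lambda^{t'/2}).$$
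The $f_t$ lie in a ball of fixed radius in a subspace of dimension at most $J+k$. Partition it into $N'$ cells of diameter $(1-\rho)\delta/2$, with $N'$ independent of $n$ and $T$.

Take $L\ge L_0$ and $T=((N')^L+2)L$. Among the time blocks $[jL,(j+1)L)$ with $1\le j\le(N')^L+1$, two visit the same sequence of cells. At their right endpoints, the states differ by at most
$$2\rho^L+\delta/2+8C_1\lambda^{L/2}/(1-\rho).$$
This is at most $\delta$ for large $L$. ∎

We next separate the symmetric part of $W$ from its independent part. For a sequence of vectors $\zeta=(\zeta_j)$, called a *field*, define
$$\Phi_0(\zeta)=0,\qquad\Phi_{j+1}(\zeta)=\varphi\big(sS\,\Phi_j(\zeta)+\zeta_j+Uu_j\big).$$
Since $\|sS\|\le\rho$, every trajectory with the same input satisfies
$$|x_j-\Phi_j(\zeta)|\le\rho^j+\sum_{i<j}\rho^{j-1-i}|\zeta_i-aAx_i| . \tag{4.6}$$
A pair of fields of length $L$ will be indexed by $\alpha=(j,b)\in\{0,\dots,L-1\}\times\{1,2\}$.

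**Lemma 5.** *For each $\varepsilon>0$ there are $L$ with $\rho^L\le\varepsilon$, and $\theta,c>0$, with the following property. Fix an input and a covariance matrix $K=(K_{\alpha\alpha'})$ with diagonal entries at most $4$. Let $(\zeta^1,\zeta^2)$ be i.i.d. $N(0,K)$ across the $n$ coordinates and independent of $(S,U)$. For large $n$, the probability that both*
$$\big|K_{\alpha\alpha'}-a^2\langle\Phi_j(\zeta^b),\Phi_{j'}(\zeta^{b'})\rangle\big|\le\theta+\rho^j+\rho^{j'}\quad\text{for all }\alpha,\alpha' \tag{4.7}$$
*and*
$$|\Phi_L(\zeta^1)-\Phi_L(\zeta^2)|>\varepsilon \tag{4.8}$$
*hold is at most $e^{-cn}$.*

*Proof.* We use the master theorem of Yang (2020, Theorem 2.10). It concerns a fixed finite computation built from Gaussian initial vectors, polynomially bounded coordinatewise maps, and products with $G$ and $G^\top$. It states that normalised inner products converge almost surely to those of scalar variables $Z^x$. Coordinatewise maps act directly on these variables, and
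$$Z^{Gx}=\widehat Z^{Gx}+\sum_yZ^y\,\mathbf E\big[\partial Z^x/\partial\widehat Z^{G^\top y}\big].$$
The sum runs over earlier products $G^\top y$, and the same rule holds with $G$ and $G^\top$ exchanged. The families $(\widehat Z^{Gx})_x$ and $(\widehat Z^{G^\top x})_x$ are centred Gaussian with covariance $\mathbf E[Z^xZ^{x'}]$. They are independent of each other and of the initial variables.

For $S=(G+G^\top)/\sqrt2$, the limit of $\Phi_j(\zeta^b)$ is therefore given by $X_0^b=0$ and
$$X_{j+1}^b=\varphi\Big(\omega_j^b+s^2\sum_{i<j}\chi_{ji}^bX_i^b+I_j\Big),\qquad\chi_{ji}^b=\mathbf E\frac{\partial X_j^b}{\partial\omega_i^b}.$$
Here $I_j$ is the input term. The vector $\omega$ is centred Gaussian, independent of the input terms, with covariance $K_{\alpha\alpha'}+s^2\mathbf E[X_\alpha X_{\alpha'}]$. The sum is the delayed self-interaction familiar from Crisanti and Sompolinsky (1987).

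Differentiation gives $|\partial X_j^b/\partial\omega_i^b|\le p_{j-i}$, where $p_1=1$ and $p_{l+1}=s^2\sum_{i=1}^{l-1}p_ip_{l-i}$. The even terms vanish, and $p_{2l+1}$ is $s^{2l}$ times the $l$-th Catalan number. Hence $|\chi_{ji}^b|\le(2s)^{j-i-1}\le\rho^{j-i-1}$.

Suppose that the limiting inner products satisfy (4.7) with $2\theta$ in place of $\theta$. Since $a^2+s^2=g^2$,
$$\big|\mathbf E[\omega_\alpha\omega_{\alpha'}]-g^2\mathbf E[X_\alpha X_{\alpha'}]\big|\le2\theta+\rho^j+\rho^{j'}. \tag{4.9}$$
Write $\|\cdot\|_2$ for the $L^2$ norm. Put $h_j=\|X_j^1-X_j^2\|_2$ and
$$F_j=\sum_{i<j}(\chi_{ji}^1X_i^1-\chi_{ji}^2X_i^2),\qquad\widetilde F_j=\sum_{i<j}(\chi_{ji}^1\omega_i^1-\chi_{ji}^2\omega_i^2).$$
By Gaussian integration by parts, $\widetilde F_j$ is the orthogonal projection of $X_j^1-X_j^2$ onto the span of the $\omega_\alpha$. So $\|\widetilde F_j\|_2\le h_j$.

Put $\epsilon_j=\sqrt{\theta+(j+1)\rho^j}$. Expanding squares, and using (4.9) and the decay of $\chi$, gives
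$$\|\omega_j^1-\omega_j^2\|_2\le gh_j+C\epsilon_j,\qquad g\|F_j\|_2\le h_j+C\epsilon_j,$$
with $C$ independent of $j$ and $L$. Consequently
$$h_{j+1}\le(g+s^2/g)h_j+C\epsilon_j=rh_j+C\epsilon_j .$$
As $r<1$, we get $h_L\le\varepsilon/2$ for large $L$ and small $\theta$, uniformly in $K$ and the input.

Thus (4.7) and (4.8) can hold together only if one of finitely many statistics deviates from its limit by at least $\min(\theta,\varepsilon/2)$. Replace $sS$ by its Frobenius projection onto $\{\|\cdot\|\le\rho\}$, which changes it with exponentially small probability. Each statistic is then a $C_L/\sqrt n$-Lipschitz function of standard Gaussians, with $C_L$ independent of $K$ and the input. Concentration gives the claim. ∎

**Lemma 6.** *For each $\varepsilon>0$ there are $\delta>0$ and $L_0$ with the following property. Fix $T\ge\tau\ge L_0$ and an input, and let $x^*$ be the trajectory started at zero. W.h.p., every trajectory with $|x_\tau-x_0|\le\delta$ satisfies $|x_T-x_T^*|\le4\varepsilon$.*

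*Proof.* Take $L,\theta,c$ from Lemma 5, and let $C_2=3+3/(1-\rho)$. We choose $\sigma$ small, independently of $T$ and $\tau$. In particular, we require $C_1\sigma\le1$ and $(C_1+C_2)\sigma<c$. Put $\delta=\sigma^2$.

For fixed $(y,\xi)$, compute the noisy run and $x^*$ by a procedure with $m=2T$ queries to $A$, using $(S,U)$ as side information. Let $\Gamma=AQ$. By Lemma 1(a), **the law of $(\Gamma,S,U)$ does not depend on $(y,\xi)$**.

Fix a finite $\sigma^2$-net of the ball of radius $2$ in $\mathbb R^m$. A *net field* is one whose terms are $\sqrt n\,\Gamma\nu_j$ for net points $\nu_j$. For fixed net points, such fields are Gaussian as in Lemma 5, with $K_{\alpha\alpha'}=\nu_\alpha^\top\nu_{\alpha'}$. The number of net fields of length at most $T$ does not depend on $n$. We define two objects that depend only on $(\Gamma,S,U)$.

- Let $\mathcal B$ be the event that some pair of net fields satisfies (4.7) and (4.8) for the input $u_{T-L},\dots,u_{T-1}$. Its probability is $O(e^{-cn})$.
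- Let $\mathcal Y$ be the union, over net fields $\zeta$ of length $\tau$, of the balls of radius $\sigma(1+C_2\sigma)$ about $\Phi_\tau(\zeta)$. Its volume is $O(\mathcal V(\sigma)e^{C_2\sigma n})$.

Since the law of $(\Gamma,S,U)$ is the same for all $(y,\xi)$, two applications of Fubini's theorem give
$$\mathbf E\,\mu\{(y,\xi):\mathcal B\text{ holds and }y\in\mathcal Y\}=\mathbf E[\mathbf 1_{\mathcal B}\operatorname{vol}\mathcal Y]=O\big(\mathcal V(\sigma)e^{(C_2\sigma-c)n}\big).$$
In the middle expression, $\Gamma$ is a single Gaussian matrix independent of $(S,U)$. By Markov's inequality and Lemma 3, w.h.p. every trajectory has a shadow for which $\mathcal B$ fails or $y\notin\mathcal Y$.

Take such a shadow of a trajectory with $|x_\tau-x_0|\le\delta$. Each query $v$ has $|v|\le2$, and $aAv=\sqrt n\,\Gamma(aQ^\top v/\sqrt n)$. Round these coefficient vectors to the net. This gives net fields $\zeta^1,\zeta^2$ with
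$$|\zeta_t^1-aAx_t|\le3\sigma^2+3C_1\sigma\lambda^{t/2},\qquad|\zeta_t^2-aAx_t^*|\le3\sigma^2 . \tag{4.10}$$
If $L_0\ge L$ is large enough in terms of $\sigma$, then (4.6) gives $|x_\tau-\Phi_\tau(\zeta^1)|\le\sigma^2+3\sigma^2/(1-\rho)$. Hence
$$|y-\Phi_\tau(\zeta^1)|\le|y-x_0|+|x_0-x_\tau|+|x_\tau-\Phi_\tau(\zeta^1)|\le\sigma(1+C_2\sigma).$$
So $y\in\mathcal Y$, and $\mathcal B$ must fail.

Now restrict both fields to the last $L$ steps. By (4.6) and (4.10), the vectors $\Phi_j(\zeta^1)$ and $\Phi_j(\zeta^2)$ are within $\rho^j+C\sigma$ of $x_{T-L+j}$ and $x_{T-L+j}^*$ respectively. The entries of $K$ are within $C\sigma$ of $a^2$ times the inner products of these states. Here $C$ does not depend on $T$.

For small $\sigma$, (4.7) therefore holds. Since $\mathcal B$ fails, (4.8) is false. It follows that $|x_T-x_T^*|\le\varepsilon+2\rho^L+2C\sigma\le4\varepsilon$. ∎

*Proof of Theorem 3.* **Gates computed by queries.** Choose $L$ with $7LC_0\rho^{L-1}\le\lambda^L/2$. Suppose that gates $D_1,\dots,D_L$ are computed by a procedure with $m$ queries to $W$. Take $W'$ from Lemma 1(c), and telescope:
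$$\Pi(W)-\Pi(W')=\sum_{j=1}^L(D_LW\cdots D_{j+1}W)\,D_j(W-W')\,(D_{j-1}W'\cdots D_1W').$$
The matrix $W'$ is independent of the gates, so Lemma 2(a) bounds its products.

Extend the procedure, with $\widetilde W$ as extra side information. For each $j$ and each column $v$ of $Q$ or $(W-\widetilde W)Q$, query $D_jv$, then $D_{j+1}WD_jv$, and so on. By Lemma 1(b), $W$ has norm at most $\rho$ on the span of all queries, except with probability $e^{-c_0(\rho-r)^2n}$. Also $\|W-W'\|\le6$ except with exponentially small probability. The $j$-th summand then has norm at most $\rho^{L-j}\cdot6\cdot C_0\rho^{j-1}$. For large $n$, it follows that
$$\mathbf P(\|\Pi(W)\|>\lambda^L/2)\le e^{-c'n}, \tag{4.11}$$
where $c'>0$ depends on $L$ but not on $m$.

**All trajectories approach computed ones.** Fix $\varepsilon'>0$. Take $\delta,L_0$ from Lemma 6 for a small $\varepsilon$, and then $T$ from Lemma 4. Apply Lemma 6, shifted in time, to each of the finitely many pairs $t<t'\le T$ with $t'-t\ge L_0$. For each fixed input, w.h.p. every trajectory is within $4\varepsilon$ at time $T$ of a trajectory restarted from zero at some earlier time.

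On (4.5), the states up to time $T+L$ are Lipschitz in the earlier states and inputs, uniformly in $n$. Choose $\varepsilon$ with $4\cdot3^L\varepsilon\le\varepsilon'/2$, and then a sufficiently fine finite net of inputs. We obtain a family of reference trajectories whose size is independent of $n$. Each is computed by at most $T+L$ queries to $W$. W.h.p., every trajectory under every input is within $\varepsilon'$ of one reference at all of the times $T+1,\dots,T+L$.

**From computed gates to all gates encountered.** The one-step Jacobian of (2.1) is $\operatorname{diag}(1-x_{t+1}^2)W$. Put $\vartheta=\lambda^L/(2L3^L)$. In the time window above, each gate differs from the reference gate by more than $\vartheta$ in at most $(2\varepsilon'/\vartheta)^2n$ entries.

Overwrite those entries of the reference gates with values in $\vartheta\mathbb Z\cap[0,1]$, so that all errors are at most $\vartheta$. For small $\varepsilon'$, there are at most $e^{c'n/2}$ possible overwriting patterns. This choice of $\varepsilon'$ is not circular, since $c'$ does not depend on $m$.

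Each fixed pattern and reference gives gates to which (4.11) applies. By a union bound, w.h.p.
$$\|\partial x_{T+L}/\partial x_T\|\le\lambda^L/2+L3^L\vartheta=\lambda^L$$
along every trajectory. A shifted trajectory is again a trajectory, so the same bound holds on every later window. Hence $\|\partial x_t/\partial x_0\|\le(3/\lambda)^{T+L}\lambda^t$. Integrating along the segment from $x_0$ to $x_0'$ completes the proof. ∎

### 4.4 Discussion

**Practical consequences**: The theorems divide the ensemble (2.2) into three regimes.

- If $w_*<1$, the network is stable and can be efficiently certified.
- If $r<1<w_*$, it is stable, but under Assumption 1 no efficient certifier succeeds.
- If $r>1$, it is unstable.

In the middle regime, rejection by a matrix inequality test is therefore not evidence of instability. Confidence in the network must come from knowing how its weights were drawn.

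One consequence needs no conjecture. The unstable matrix in Theorem 2 is orthogonally similar to a typical draw $W_0$. Any certifier that depends only on the orthogonal similarity class of $W$ must then decline w.h.p., whatever its running time. This covers all tests based on eigenvalues, singular values, pseudospectra and norms of powers.

**Limitations**: The lower bound against general algorithms is conditional on Assumption 1, and it concerns certifiers whose acceptance probability tends to one. We do not treat the boundary cases $w_*=1$ and $r=1$. Theorem 3 assumes Gaussian weights and a fixed input dimension. Its constants are not optimised, so it gives no useful bound at a specified moderate width.

**Extensions**: Leaky networks and the continuous-time system $\dot x=-x+\varphi(Wx)$ have the same equilibria as (2.1). The lower bound of Theorem 2 applies to them without change.

### 4.5 Extension to Other Ensembles: Equilibrium Model Case Study

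An equilibrium layer is *well posed* if $x=\varphi(Wx+b)$ has a unique solution for every $b$. Define certifiers for this property as in Section 3. The monotonicity condition $H\prec I$ of Winston and Kolter (2020) then attains the optimal threshold for a broad class of ensembles.

**Corollary 1.** *Let an ensemble satisfy Assumption 2, except possibly for its condition on $H$. Suppose the spectral distribution of $H$ converges in probability to a law with right endpoint $h$, and that $\lambda_{\max}(H)\to h$ in probability. If $h<1$, a polynomial-time certifier of well-posedness succeeds. If $h>1$ and Assumption 1 holds, none does.*

*Proof.* A solution exists by Brouwer's theorem. The difference $v$ of two solutions satisfies $\|v\|^2\le v^\top Hv$, so $\lambda_{\max}(H)<1$ is a valid certificate. If $h>1$, a positive fraction of the eigenvalues of $H$ exceeds some $1+\kappa$. Assumption 2 then holds in full, and the planted matrices of Theorem 2 are ill posed at $b=0$. ∎

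## 5 EXAMPLE

We express the thresholds in terms of the limiting spectral radius $r$, which is the quantity tuned in practice. The singular values of (2.2) fill $[0,2g]$, so the norm test stops at $r=(1+\eta)/2$. The numerical radius test stops at $r=\sqrt{(1+\eta)/2}$.

| $\eta$ | Norm test | Efficient certification (under Assumption 1) | Stability |
|---|---|---|---|
| 0 | 0.500 | 0.707 | 1 |
| 0.25 | 0.625 | 0.791 | 1 |
| 0.5 | 0.750 | 0.866 | 1 |
| 0.75 | 0.875 | 0.935 | 1 |

Take independent weights with $r=0.9$. By Theorem 3, a sufficiently wide network forgets every initial state at rate $0.91^t$, with high probability. Its numerical radius is about $1.27$, and about $5.8\%$ of the eigenvalues of $H$ exceed one. Theorem 2 applies with $\delta=0.05$ and produces a matrix with the same eigenvalues and singular values whose network has a nonzero equilibrium.

## 6 CONCLUSION

We located two thresholds for Gaussian recurrent networks with nonnegative reciprocal correlation. The spectral radius determines whether the network is stable, uniformly over time, inputs and initial states. Under the spiked Wishart conjecture, the numerical radius determines whether that stability can be efficiently certified. The thresholds differ for every $\eta<1$, and the usual choice of an independent reservoir with spectral radius near one lies between them.
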